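# How Many Inner Products Does a High-Dimensional Test of Sphericity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended cross-data-matrix (ECDM) test of sphericity attains a prescribed size and power from $C$ observations, at a cost of about $C^2/2$ inner products. We determine how far this cost can be reduced. The data are $p$-variate normal, and the alternatives have squared Frobenius distance from sphericity of order at least $p^b$, $0<b<1$. A procedure sees the data only through adaptively chosen inner products between linear combinations of observations and auxiliary Gaussian vectors. We show that $C^2/2$ is asymptotically minimal, constant included, when at most $p^{1-\kappa}$ vectors are used for a fixed $\kappa\in(0,b)$. When $b>1/2$, it is minimal however many vectors are used. For inner products computed to polynomial precision, we find the minimal cost at every sample size $n\ge C$ up to a factor of order $\log p$. It is $\min\{C^2,\max(pC^2/n,\,p^{1/2}C)\}$.

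**Keywords:** Adaptive queries; Computational cost; Cross-data-matrix method; HDLSS; Sphericity; Wishart matrix.

**Subject Classifications:** 62H15; 62C20; 68Q17.

## 1. INTRODUCTION

Inference for high-dimension, low-sample-size (HDLSS) data is usually carried out on the Gram matrix of the observations. Every entry takes a pass through $p$ coordinates, so the number of inner products is a natural measure of computational cost. One might hope to save most of them by choosing them adaptively, by combining observations first, or by taking more observations. In this paper, we study whether such savings are possible in testing sphericity.

Let $x_1,x_2,\ldots$ be independent and identically distributed (i.i.d.) with mean $\mu$ and covariance matrix $\Sigma$. Put $\sigma=\mathrm{tr}(\Sigma)/p$ and $\Delta=\|\Sigma-\sigma I_p\|_F^2$. For a given $\Delta_L$, we test

$$H_0:\ \Sigma=\sigma I_p\quad\text{vs.}\quad H_1:\ \Delta\ge\sigma^2\Delta_L. \tag{1.1}$$

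All limits are taken as $p\to\infty$. We assume throughout:

**(A-i)** $x_j$ is distributed as $N_p(\mu,\Sigma)$.

**(A-ii)** $\Delta_L/p^b$ is bounded away from $0$ and $\infty$ for a fixed $b\in(0,1)$.

We normalize $\sigma=1$. The lower bounds hold even if this value is known, and the tests attaining them are scale invariant. "Size" is the supremum of the rejection probability under $H_0$, and "Power" is its infimum under $H_1$. For fixed $\alpha,\beta\in(0,1/2)$, the requirement is

$$\text{Size}\le\alpha+o(1)\quad\text{and}\quad\text{Power}\ge1-\beta+o(1). \tag{1.2}$$

Let $\Phi$ be the standard normal distribution function, let $\Phi(z_\alpha)=1-\alpha$, and put

$$C=2(z_\alpha+z_\beta)p/\Delta_L .$$

Chen et al. (2010) tested sphericity by a U-statistic. Yata, Aoshima and Nakayama (2018), hereafter YAN, used the ECDM method of Yata and Aoshima (2013), citing its low computational cost, and derived the sample size $C$ together with a two-stage scheme. Statistical optimality of Frobenius-type tests was studied by Cai and Ma (2013) and Hansen et al. (2026). A lower bound of order $C$ on the sample size, however, gives only a bound of order $C$ on the number of inner products. We close the gap between $C$ and $C^2$.

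Lower bounds for adaptive access to a matrix are known for trace estimation (Wimmer et al., 2014), principal components (Simchowitz et al., 2018), semidefiniteness testing (Needell et al., 2022) and low-rank recovery (Kacham and Woodruff, 2023). From this literature we take the observation that orthonormal queries to a Gaussian matrix have independent answers. It does not apply directly here. A Wishart matrix of order $N$ with $p$ degrees of freedom is close to Gaussian in total variation only when $N^3/p\to0$ (Jiang and Li, 2015; Bubeck et al., 2016). Chételat and Wells (2019) gave non-Gaussian approximations beyond that range, and Brennan et al. (2021) treated sets of entries fixed in advance. We know of no earlier bound that gives the order or the constant of the adaptive cost for (1.1).

Section 2 defines the class of procedures. Section 3 gives the sharp lower bound. Section 4 gives the trade-off between sample size and cost. The proofs are in the Appendix.

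## 2. INNER-PRODUCT PROCEDURES

Let $g_1,g_2,\ldots$ be i.i.d. $N_p(0,I_p)$ vectors independent of the data. We call them *probes*. Put $V=(x_1,\ldots,x_n,g_1,\ldots,g_\ell)$.

An **$(n,\ell,Q)$-procedure** takes at most $Q$ steps and then accepts or rejects $H_0$. At each step it chooses coefficient vectors $a,a'$ and receives

$$(Va)^T(Va'). \tag{2.1}$$

Its choices and its decision are arbitrary measurable functions of the earlier answers and an independent random seed. Linear combinations and scalar calculations are free. We allow $n=\infty$ and $\ell=\infty$, with finitely supported coefficients.

The class includes complete and incomplete U-statistics of inner products, Gaussian random projections, and power and Lanczos iterations. It does not include all arithmetic algorithms, for example fast matrix multiplication.

Answers are exact unless stated otherwise. A procedure has **precision $D$** if each answer (2.1) carries an additional error $p^{-D}\|a\|\,\|a'\|\,e$, with a fresh $N(0,1)$ variable $e$. A lower bound for exact answers also holds at every precision.

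**Lemma 2.1.** *When $\mu=0$, every $(n,\ell,Q)$-procedure has the same rejection probability, for all $\Sigma$, as some $(\min(n,2Q),\min(\ell,2Q),Q)$-procedure. The same is true at any given precision.*

The ECDM test rejects when $nT_n/(2U_n)>z_\alpha$, where $T_n$ and $U_n$ are the unbiased estimators of $\Delta$ and $\sigma^2p$ in (2.4) and (2.3) of YAN. Both are quadratic functions of the Gram matrix of $x_2-x_1,\ldots,x_n-x_1$. The test is therefore an $(n,0,Q)$-procedure with $Q=n(n-1)/2$.

**Lemma 2.2.** *Suppose $n/C$ is bounded away from $0$ and $\infty$. With exact answers, or at any precision $D$ above an absolute constant, the ECDM test has*

$$\text{Size}=\alpha+o(1)\quad\text{and}\quad \text{Power}\ge\Phi\Big(\frac{\Delta_L}{p}\sqrt{\frac Q2}-z_\alpha\Big)+o(1).$$

## 3. SHARP LOWER BOUND FOR THE COST

Let $\mathbb S_N$ be the space of symmetric $N\times N$ matrices with $\langle A,B\rangle=\mathrm{tr}(AB)$, and let $Z$ be a standard Gaussian vector in $\mathbb S_N$. Let $\xi\sim N_N(0,I_N)$ be independent of $Z$, and put $\Xi=\xi\xi^T-I_N$. Then $\Xi$ has the same mean and covariance as $\sqrt2Z$.

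We first show that, up to a small error in total variation, nearly all the variance of a Wishart matrix comes from an independent Gaussian summand. The proof adapts the reverse heat flow idea of Erdős et al. (2010).

**Lemma 3.1.** *Fix $\kappa,\eta\in(0,1)$. Let $W$ be Wishart with $\nu$ degrees of freedom and scale $I_N$, where $N\to\infty$ and $N=O(\nu^{1-\kappa})$. There is a random matrix $R$, independent of $Z$, such that*

$$d_{TV}\big(W,\ R+\{2(1-\eta)(\nu-N-1)\}^{1/2}Z\big)\to0.$$

A *$Q$-query test* on a random $M\in\mathbb S_N$ observes $\langle A_t,M\rangle$, $t=1,\ldots,Q$, for adaptively chosen $A_t\in\mathbb S_N$. It may be randomized. Let $d_Q(M,M')$ be the supremum, over such tests, of the absolute difference between the rejection probabilities on $M$ and $M'$. It satisfies the triangle inequality and is at most $d_{TV}$. If $\mathcal T$ is linear and $R$ is independent of $M$ and $M'$, then

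$$d_Q(\mathcal TM+R,\ \mathcal TM'+R)\le d_Q(M,M'), \tag{3.1}$$

because a test can draw $R$ itself and query $\mathcal T^*A_t$.

In the next two lemmas, $N$ is sufficiently large, $N/4\le Q\le N(N+1)/2$, and $0\le\theta\le\theta_*=1/(30\sqrt N)$. The letter $c$ denotes positive constants which may change between occurrences.

**Lemma 3.2.** *It holds that $d_Q(Z+\theta\Xi,\ Z)\le c\sqrt Q/N$.*

**Lemma 3.3.** *For every $\varepsilon>0$, it holds that*

$$d_Q\big(Z+\theta\Xi,\ (1+2\theta^2)^{1/2}Z\big)\le c_\varepsilon\,\theta^3N^\varepsilon\sqrt{NQ}+ce^{-N/c}.$$

Lemma 3.3 lets us replace the contributions of the perturbed coordinates by Gaussian matrices one at a time, as in Lindeberg's method. This leads to the main result.

**Theorem 3.1.** *Assume (A-i) and (A-ii). Suppose $\min(n+\ell,Q)=O(p^{1-\kappa})$ for a fixed $\kappa>0$. Every $(n,\ell,Q)$-procedure with Size $\le\alpha+o(1)$ has*

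$$\text{Power}\le\Phi\Big(\frac{\Delta_L}{p}\sqrt{\frac Q2}-z_\alpha\Big)+o(1).$$

**Corollary 3.1.** *Assume (A-i) and (A-ii). The smallest $Q$ for which (1.2) can be met is $\{1+o(1)\}C^2/2$ in each of the following cases:*

*(a) $0<b<1$, and $n+\ell\le p^{1-\kappa}$ for a fixed $\kappa\in(0,b)$;*

*(b) $1/2<b<1$, with no restriction on $n$ or $\ell$.*

*In both cases the ECDM test with $n=\lceil C\rceil$ attains it.*

**Remark 3.1.** The bound also covers a random number of steps which is at most $Q$ with probability tending to one under $H_0$. Indeed, rejecting when the budget runs out adds $o(1)$ to the size and cannot lower the power. By Remark 4.1 of YAN, their two-stage procedure uses $\{1+o_P(1)\}C^2/2$ inner products under $H_0$, so it meets this bound. We make no claim about the minimal expected number of steps.

**Remark 3.2.** The alternative used in the proof has eigenvalues $1/2$, $1$ and $3/2$ only. Since it is normal, the bound applies to every larger model, including the nonparametric model of YAN. It concerns the whole class (1.1), and it does not cover the smaller class of finitely many divergent spikes.

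## 4. TRADE-OFF BETWEEN SAMPLE SIZE AND COST

We now show that the restriction on the number of vectors cannot be dropped when $b<1/2$. Put

$$Q_*(n)=\min\big\{C^2,\ \max(pC^2/n,\ p^{1/2}C)\big\}.$$

### 4.1. A Test Based on Probes

Let $y_j=(x_{2j}-x_{2j-1})/\sqrt2$ and $v_i=g_i/\|g_i\|$. Put $S=m^{-1}\sum_{j=1}^my_jy_j^T$ and $S'=m^{-1}\sum_{j=m+1}^{2m}y_jy_j^T$. Combining sample splitting with the random trace estimation of Hutchinson (1989), we define

$$\hat\Delta=\frac{p+2}{\ell}\sum_{i=1}^{\ell}\big\{(Sv_i)^T(S'v_i)-(v_i^TSv_i)(v_i^TS'v_i)\big\},\qquad\hat\sigma=\frac{\mathrm{tr}(S)}p .$$

These statistics take $\ell(2m+2)+m$ inner products. We consider

$$\text{rejecting }H_0\iff\hat\Delta>\hat\sigma^2\Delta_L/2. \tag{4.1}$$

**Lemma 4.1.** *It holds that $E(\hat\Delta)=\Delta$ and*

$$\mathrm{Var}(\hat\Delta)\le c\Big\{\frac{\Delta^2}{\ell}+\frac{p\Delta(1+\sqrt\Delta)}m+\frac{p^2(p+\Delta)}{\ell m^2}+\frac{(p+\Delta)^2}{m^2}\Big\}.$$

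**Theorem 4.1.** *Assume (A-i) and (A-ii). If $n\ge C$ and $Q/Q_*(n)\to\infty$, some $(n,\infty,Q)$-procedure satisfies (1.2). This holds with exact answers and at any precision $D$ above an absolute constant.*

### 4.2. A Matching Lower Bound

Let $p_0=\lfloor p/2\rfloor$. For a $p_0\times p_0$ matrix $B$ with operator norm $\|B\|\le1$, put

$$\Sigma_B=\begin{pmatrix}I&B\\B^T&I\end{pmatrix},$$

with one more diagonal entry $1$ when $p$ is odd. Suppose one site holds the first $p_0$ coordinates of $n$ observations from $N_p(0,\Sigma_B)$, and a second site holds the rest. The sites share a random seed, exchange at most $k\ge1$ bits in any number of rounds, and decide from the messages. Let $f(B)$ be the rejection probability.

**Lemma 4.2.** *For large $p$, every such protocol admits a $B$ with $\|B\|\le1/2$ and $2\|B\|_F^2=\Delta_L$ such that*

$$f(B)\le f(0)+c\,\frac{\Delta_L}p\sqrt{k\Big(1+\frac np\Big)}+c\Big(\frac{\Delta_L}p\Big)^{1/4}.$$

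Hadar et al. (2019) found the communication cost of estimating a scalar correlation, and we borrow their device of shifting the correlation by shared randomness. Sahasranand and Tyagi (2021) studied testing the correlation between a vector and a scalar. Here the whole matrix $B$ is unknown.

**Theorem 4.2.** *Assume (A-i) and (A-ii), and fix $D>0$. If $Q\log p/Q_*(n)\to0$, every $(n,\infty,Q)$-procedure of precision $D$ has Power $\le$ Size $+\,o(1)$.*

**Remark 4.1.** Suppose $b<1/2$ and the precision is polynomial. Up to the factor $\log p$, the minimal cost stays at $C^2$ until $n$ reaches $p$. It then falls as $1/n$, and it levels off at $p^{3/2-b}$. A saving by a power of $p$ thus requires leaving the HDLSS setting. We do not know whether the factor $\log p$ or the precision assumption in Theorem 4.2 can be removed.

## A. APPENDIX

**Proof of Lemma 2.1.** Apply Gram–Schmidt to the observation parts of the coefficient vectors, in the order in which they are used. Each new unit vector is determined by the past and is orthogonal to the earlier ones. By Gaussian rotation invariance, the corresponding combination of observations is $N_p(0,\Sigma)$ and independent of everything formed earlier. It can therefore be replaced by the next unused observation. At most $\min(n,2Q)$ such vectors occur. The probes are treated in the same way, and the norms of the coefficient vectors are preserved. ∎

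**Proof of Lemma 2.2.** Let $n\to\infty$ and $n/p\to0$. Theorem 3.1 of YAN states that the rejection probability is $\Phi\{n\Delta/(2\mathrm{tr}(\Sigma^2))-z_\alpha\}+o(1)$ when $n\Delta/\mathrm{tr}(\Sigma^2)$ is bounded. Their Corollary 3.1 states that it tends to one when this ratio diverges. Every sequence of alternatives has a subsequence of one of these types, and $\Delta/\mathrm{tr}(\Sigma^2)\ge\Delta_L/(p+\Delta_L)$. This gives the result for exact answers.

With probability tending to one, the Gram entries are bounded by a fixed power of $p$. Also $U_n/p\to1$ in probability by Lemma 2.2 of YAN. For large $D$, the errors therefore change the statistic by $o_P(1)$. Applying the exact result at levels near $\alpha$ completes the proof. ∎

**Proof of Lemma 3.1.** Put $\nu'=\nu-N-1$ and $\gamma=(N/\nu')^{1/2}$, and write $W=\nu'(I+\gamma H)$. Let $m_j=\mathrm{tr}(H^j)/N$. On the convex set $\mathcal B=\{\|H\|\le56\}$, the density of $H$ is proportional to

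$$\exp\Big\{-N^2\sum_{k\ge0}\frac{(-\gamma)^k\,m_{k+2}}{2(k+2)}\Big\}. \tag{A.1}$$

Standard bounds on Gaussian singular values give $P(\|H\|\le3)\to1$. Fix $K$ so large that $N^2\gamma^{K+1}\to0$.

*Step 1: an approximate solution of the heat equation.* Let $\mathrm{Lap}$ denote the Laplacian. Put $\mathcal L=N^{-1}\mathrm{Lap}$ and $\Gamma(f,g)=N\langle\nabla f,\nabla g\rangle$. Then

$$(\partial_s-\mathcal L)e^{-N^2u}=-N^2\{\partial_su-\mathcal Lu+\Gamma(u,u)\}e^{-N^2u}. \tag{A.2}$$

Direct differentiation gives

$$\Gamma(m_i,m_j)=ij\,m_{i+j-2},\qquad\mathcal Lm_j=\frac j2\sum_{i=0}^{j-2}\Big(m_im_{j-2-i}+\frac{m_{j-2}}N\Big),$$

and $\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf+2N^{-2}\Gamma(f,g)$. Assign degree $j$ to $m_j$. Then $\mathcal L$ and $\Gamma$ act on formal polynomials in $m_1,m_2,\ldots$, lower the total degree by two, and have coefficients bounded in $N$.

For $s\in[\eta,1]$, the function $u_0=m_2/(4s)+\frac14(1+N^{-1})\log s$ satisfies $\partial_su_0=\mathcal Lu_0-\Gamma(u_0,u_0)$. For $k=1,\ldots,K$, define $u_k$ by

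$$\partial_su_k=\mathcal Lu_k-2\Gamma(u_0,u_k)-\sum_{0<i<k}\Gamma(u_i,u_{k-i}),\qquad u_k|_{s=1}=\frac{(-1)^km_{k+2}}{2(k+2)}.$$

This is a linear ordinary differential equation in the finite-dimensional space of formal polynomials of degree at most $k+2$. By induction, the coefficients of $u_k$ are bounded uniformly in $N$ and $s\in[\eta,1]$. For $u=\sum_{k=0}^K\gamma^ku_k$, the expression in braces in (A.2) is therefore $O(\gamma^{K+1})$, uniformly on $\mathcal B$.

*Step 2: localization.* Let $\pi_s$ be the probability measure on $\mathcal B$ with density proportional to $e^{-U}$, where $U=N^2u$. On $\mathcal B$, we have $\|\nabla m_j\|_F=O(N^{-1/2})$, and the Hessian of $m_j$ has operator norm $O(N^{-1})$. Hence the Hessian of $U$ is at least $N/2-O(\gamma N)\ge N/4$, and $\|\nabla U(0)\|_F=O(\gamma N^{3/2})$.

The divergence theorem on $\mathcal B$ gives $E_{\pi_s}\langle H,\nabla U\rangle\le N(N+1)/2$. By strong convexity, $E_{\pi_s}\|H\|_F^2\le\{2+o(1)\}N$. Orthogonal invariance then gives $E_{\pi_s}H=tI$ with $|t|\le2$.

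For a unit vector $e$, concentration for strongly log-concave measures gives $\pi_s(|e^THe-t|>6)\le2e^{-9N/2}$. A $1/4$-net of at most $9^N$ points yields

$$\pi_s(\|H\|>14)\le2e^{-2N}. \tag{A.3}$$

*Step 3: comparison with the heat flow.* Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi(H)=\chi_0(\mathrm{tr}\{(H/28)^{2N}\})$. It equals one when $\|H\|\le14$ and is supported inside $\mathcal B$. Its first two derivatives are bounded by a power of $N$.

Let $\rho_s=\chi e^{-N^2u}$. By Step 1 and (A.3), uniformly in $s$,

$$\|(\partial_s-\mathcal L)\rho_s\|_{L^1}=o(1)\|\rho_s\|_{L^1}.$$

Since $\int\mathcal L\rho_s=0$, it follows that $\|\rho_s\|_{L^1}/\|\rho_1\|_{L^1}\to1$ uniformly. The heat semigroup contracts $L^1$, so Duhamel's formula gives

$$\|\rho_1-e^{(1-\eta)\mathcal L}\rho_\eta\|_{L^1}=o(1)\|\rho_1\|_{L^1}.$$

By (A.1) and the choice of $K$, the normalized $\rho_1$ is within $o(1)$ of the law of $H$ in total variation. The operator $e^{(1-\eta)\mathcal L}$ is convolution with the law of $\{2(1-\eta)/N\}^{1/2}Z$. We take $R=\nu'(I+\gamma H')$, where $H'$ has density proportional to $\rho_\eta$. ∎

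**Proof of Lemma 3.2.** By conditioning on the seed and applying Gram–Schmidt, we may assume that the test is deterministic and that $A_1,\ldots,A_Q$ are orthonormal. Put $Y=Z+\theta\Xi$ and $q_t=\langle A_t,\Xi\rangle$. The answers are $y_t=\theta q_t+e_t$, where the $e_t=\langle A_t,Z\rangle$ are i.i.d. $N(0,1)$ and independent of $\xi$. Write $y=(y_1,\ldots,y_Q)$ and $M=E(\Xi\mid y)$.

The event $\mathcal G=\{\|Y\|\le3\sqrt N\}$ fails with probability at most $ce^{-N/c}$. Hence $E(\|\Xi\|_F^2;\mathcal G^c)\le ce^{-N/c}$ as well. Given $Y$, the density of $\xi$ is proportional to

$$\exp\{-\|\xi\|^2/2+\theta\xi^TY\xi-\theta^2(\|\xi\|^4-2\|\xi\|^2)/2\}.$$

This density is even. On $\mathcal G$, its negative logarithm has Hessian at least $I/2$. The Brascamp–Lieb variance inequality gives $E(\xi\xi^T\mid Y)\preceq2I$ and, for $\|A\|_F=1$,

$$\mathrm{Var}(\langle A,\Xi\rangle\mid Y)\le8E(\|A\xi\|^2\mid Y)\le16.$$

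In particular, $\|E(\Xi\mid Y)\|\le1$ on $\mathcal G$. The $A_t$ are functions of $Y$, so Bessel's inequality gives $\sum_tE(q_t^2)\le16Q+N+o(1)$. The mutual information therefore satisfies

$$I(\xi;y)\le\frac{\theta^2}2\sum_tE(q_t^2)\le cQ/N. \tag{A.4}$$

Let $M'=E(\Xi1_{\mathcal G^c}\mid y)$. Then $\|M-M'\|\le1$ and $E\|M'\|_F^2\le ce^{-N/c}$. Suppose first that $\|M'\|_F\le1$, so that $\|M\|\le2$. The normal law maximizes entropy for given second moments. Hence the Kullback–Leibler divergence of the law of $\xi$ given $y$ from $N_N(0,I)$ is at least

$$\tfrac12\{\mathrm{tr}(M)-\log\det(I+M)\}\ge\|M\|_F^2/12.$$

If instead $\|M'\|_F>1$, then $\|M\|_F\le(\sqrt N+1)\|M'\|_F$. With (A.4), we obtain $E\|M\|_F^2\le cQ/N$.

Finally, consider the density of $y_t$ given $y_1,\ldots,y_{t-1}$, relative to $N(0,1)$. Its logarithmic derivative is

$$\theta E(q_t\mid y_1,\ldots,y_t)=\theta E(\langle A_t,M\rangle\mid y_1,\ldots,y_t).$$

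The chain rule, the Gaussian logarithmic Sobolev inequality, and the inequalities of Jensen and Bessel give

$$\mathrm{KL}\{\text{law of }y\,\|\,N_Q(0,I)\}\le\frac{\theta^2}2\sum_tE\langle A_t,M\rangle^2\le\frac{\theta^2}2E\|M\|_F^2\le\frac{cQ}{N^2}.$$

Pinsker's inequality completes the proof. ∎

**Proof of Lemma 3.3.** Fix a deterministic test with orthonormal queries and rejection indicator $\varphi$. Put $\Psi(M)=E\varphi(Z+M)$ and

$$F(\theta)=E\{\Psi(\theta\Xi);\|\xi\|^2\le2N\}=E\big\{\varphi(Z)e^{\theta\langle\Xi,Z\rangle-\theta^2\|\Xi\|_F^2/2};\|\xi\|^2\le2N\big\}.$$

The last expression is an entire function of $\theta$. Let $\xi'$ be an independent copy of $\xi$, with corresponding matrix $\Xi'$. We have $\langle\Xi,\Xi'\rangle\le(\xi^T\xi')^2+N$. For complex $\theta$ with $|\theta|^2\le1/(8N)$, the Cauchy–Schwarz inequality in $Z$ gives

$$|F(\theta)|^2\le E\big\{e^{|\theta|^2\langle\Xi,\Xi'\rangle};\|\xi\|^2\le2N\big\}\le\sqrt2\,e^{1/8}.$$

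Put $g(t)=F(t\theta_*)-F(0)$ on $[0,1]$. Cauchy's estimates give $\|g^{(j)}\|_\infty\le c_j$ for every $j$. Lemma 3.2 gives $\|g\|_\infty\le c\sqrt Q/N$, since the truncation error is exponentially small. For $j>3$ and $0<h\le1$, we have the interpolation inequality

$$\|g'''\|_\infty\le c_j\big(h^{-3}\|g\|_\infty+h^{j-3}\|g^{(j)}\|_\infty\big).$$

It follows from Taylor's formula on intervals of length $h$ and the equivalence of norms on polynomials of degree less than $j$. Take $h=N^{-\varepsilon/3}$, and fix $j$ so large that $h^{j-3}\le1/N$. Then $|F'''|\le c_\varepsilon N^\varepsilon\sqrt{NQ}$ on $[0,\theta_*]$.

The first two derivatives of $\Psi$ in unit directions are bounded by absolute constants. Also, $\Xi$ has mean zero and covariance twice the identity. Taylor's formula for $F$ therefore gives

$$E\Psi(\theta\Xi)=\Psi(0)+\theta^2\,\mathrm{Lap}\,\Psi(0)+O(\theta^3N^\varepsilon\sqrt{NQ}+e^{-N/c}).$$

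Let $\psi(\delta)$ be the rejection probability on $(1+\delta)^{1/2}Z$. The answers are then $Q$ i.i.d. $N(0,1+\delta)$ variables, so $|\psi''(\delta)|\le cQ$ for $\delta\ge0$. By the heat equation, $\psi'(0)=\mathrm{Lap}\,\Psi(0)/2$. Hence

$$\psi(2\theta^2)=\Psi(0)+\theta^2\,\mathrm{Lap}\,\Psi(0)+O(\theta^4Q).$$

Since $\theta^4Q\le\theta^3\sqrt{NQ}$, the result follows. ∎

**Proofs of Theorem 3.1 and Corollary 3.1.** Take $\mu=0$. By Lemma 2.1, we may assume that $N=n+\ell$ satisfies $N\le4Q$ and $N=O(p^{1-\kappa})$. Pass to a subsequence on which $Q/C^2$ has a limit. An infinite limit makes the claim trivial. A zero limit is handled by raising $Q$ to an arbitrarily small multiple of $C^2$. So assume that the limit is positive and finite. By adding unused probes and decreasing $\kappa$, we may also assume $Q\le N(N+1)/2$. In particular, $N$ grows at least as a power of $p$.

Let $r=\lceil2\Delta_L\rceil$. We compare $\Sigma=I_p$ with the diagonal alternative whose first $r$ eigenvalues are $3/2$, whose next $r$ are $1/2$, and whose others are $1$. It has trace $p$ and $\Delta=r/2\ge\Delta_L$. Under either hypothesis, let $\lambda_i$ be the $i$th diagonal entry and put $J_i=\mathrm{diag}(\lambda_i^{1/2}I_n,I_\ell)$. In distribution,

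$$V^TV=W+2rI_N+\sum_{i=1}^{2r}J_i\Xi_iJ_i .$$

Here $W$ is Wishart with $p-2r$ degrees of freedom, the $\Xi_i$ are copies of $\Xi$, and all are independent. The procedure is a $Q$-query test on $V^TV$. Fix $\eta\in(0,1)$. By Lemma 3.1, we may replace $W$ with $R+sZ$ under both hypotheses, where $s^2=2(1-\eta)p\{1+o(1)\}$.

Put $\theta=3/(2s)$, so that $\theta\le\theta_*$ for large $p$. The map $\mathcal T_iM=\theta^{-1}J_iMJ_i$ has norm at most $s$. Thus $sZ$ is distributed as $\mathcal T_iZ$ plus an independent Gaussian matrix. By (3.1) and Lemma 3.3, we may replace each $\Xi_i$ in turn by $\sqrt2Z_i$, where the $Z_i$ are independent copies of $Z$. Since $r\sqrt Q=O(p)$, the total error in $d_Q$ is

$$O\big(rp^{-3/2}N^\varepsilon\sqrt{NQ}+re^{-N/c}\big)=O\big(N^\varepsilon\sqrt{N/p}\big)+o(1).$$

This tends to zero when $\varepsilon$ is small.

The matrix is now $R+2rI_N$ plus an independent centered Gaussian matrix. The latter has independent coordinates in the standard orthonormal basis of $\mathbb S_N$. Under the null, all have variance $s_0^2=s^2+4r$. Under the alternative, $\sum_{i\le2r}\lambda_i=2r$ and $\sum_{i\le2r}\lambda_i^2=2r+r/2$. The variance is therefore $s_0^2+r$ on the upper left $n\times n$ block and $s_0^2$ elsewhere.

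These two matrices arise from $Z$ and $(1+\delta)^{1/2}Z$ by one common linear map and one common independent addition, where

$$\delta=r/s_0^2=\{1+o(1)\}\Delta_L/\{(1-\eta)p\}.$$

After orthonormalizing the queries, we have a randomized test of $N(0,1)$ against $N(0,1+\delta)$ from $Q$ i.i.d. observations. By the Neyman–Pearson lemma and the normal limit of $\chi_Q^2$, its power is at most $\Phi(\delta\sqrt{Q/2}-z_\alpha)+o(1)$. Letting $\eta\downarrow0$ proves the theorem.

For the corollary, it suffices to consider $Q\le C^2$. In case (b), $C^2=O(p^{2-2b})$ with $2-2b<1$, so the theorem applies in both cases. It shows that (1.2) forces $Q\ge\{1-o(1)\}C^2/2$. Lemma 2.2 gives attainment. ∎

**Proof of Lemma 4.1.** For $v$ uniform on the unit sphere, put $P=I-vv^T$, $w=P(\Sigma-I)v$ and $\tau=v^T\Sigma v$. Let $U=S-\Sigma$ and $U'=S'-\Sigma$. A summand of $\hat\Delta$ equals

$$\|w\|^2+w^T(U+U')v+\zeta,\qquad\zeta=v^TUPU'v .$$

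For symmetric $A$ and $B$,

$$E\{(v^TAv)(v^TBv)\}=\frac{\mathrm{tr}(A)\mathrm{tr}(B)+2\mathrm{tr}(AB)}{p(p+2)}.$$

This gives $E\|w\|^2=\Delta/(p+2)$, which proves unbiasedness. It also gives $E\|w\|^4\le3\Delta^2/p^2$ and $E(\tau^2)\le3$.

We have $\mathrm{Var}(Uv\mid v)=(\tau\Sigma+\Sigma vv^T\Sigma)/m\preceq2\tau\Sigma/m$ and $\|\Sigma\|\le1+\sqrt\Delta$. Hence

$$E(w^TUv)^2\le6\Delta(1+\sqrt\Delta)/(mp),\qquad E(\zeta^2)\le12(p+\Delta)/m^2 .$$

Furthermore,

$$E(\zeta\mid U,U')=\frac{\mathrm{tr}(UU')}{p+2}-\frac{\mathrm{tr}(U)\mathrm{tr}(U')}{p(p+2)},$$

and each numerator has second moment at most $4(p+\Delta)^2/m^2$. Given the data, the probes are independent. The average of the $\ell$ terms $\zeta$ thus has second moment at most $E(\zeta^2)/\ell+c(p+\Delta)^2/(pm)^2$. Adding the three contributions and multiplying by $(p+2)^2$ gives the bound. ∎

**Proof of Theorem 4.1.** When $Q\ge C^2$, we use the ECDM test with $\lceil C\rceil$ observations and apply Lemma 2.2.

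When $Q<C^2$, put $n_*=\min(n,Q)$. The assumption gives $\omega=Qn_*/(pC^2)\to\infty$, so that $n_*\ge p$ eventually. Put

$$h=\min(\omega,\Delta_L)^{1/4},\qquad m=\lfloor n_*/h\rfloor,\qquad\ell=\lfloor Q/(4m)\rfloor .$$

For large $p$, the test (4.1) uses at most $n$ observations and $Q$ inner products. Moreover,

$$\ell\to\infty,\qquad m\sqrt{\Delta_L}/p\to\infty,\qquad\ell m^2\Delta_L^2/p^3\to\infty .$$

Lemma 4.1 gives $\mathrm{Var}(\hat\Delta)=o\{\max(\Delta,\Delta_L)^2\}$ uniformly in $\Sigma$. Also $E(\hat\sigma)=1$ and $\mathrm{Var}(\hat\sigma)\le2/m$. By Chebyshev's inequality, both error probabilities tend to zero uniformly.

With probability tending to one, $\|g_i\|^2\ge p/2$ for all $i\le\ell$, and all vectors and coefficients used are bounded by a fixed power of $p$. The calculation has three rounds of inner products. For large $D$, the errors therefore change $\hat\Delta$ and $\hat\sigma$ by $o_P(1)$. ∎

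**Proof of Lemma 4.2.** Let $X$ and $X'$ be the $p_0\times n$ data matrices at the two sites. An extra coordinate for odd $p$ is absorbed into the seed. Put $F(X)=(X^TX-p_0I_n)/\sqrt{2p_0}$. As a vector in $\mathbb S_n$, it has mean zero and identity covariance.

Let $\varphi$ be the rejection indicator, and let $E_0$ denote expectation under $B=0$. By Mehler's formula, the second derivative of the likelihood ratio with respect to $B_{ij}$ at $B=0$ is $\langle X_iX_i^T-I,\ X_j'X_j'^T-I\rangle$. Here $X_i$ and $X_j'$ are rows written as column vectors. Summing over $i$ and $j$ gives

$$\mathrm{Lap}\,f(0)=2p_0\,E_0\{\varphi\,\langle F(X),F(X')\rangle\}. \tag{A.5}$$

*Step 1: conditional moments.* Let $G(X)$ be $F$ evaluated at the Euclidean projection of $X$ onto $\{\|X\|\le2(\sqrt{p_0}+\sqrt n)\}$. Then $G$ is $L$-Lipschitz with $L=c(1+n/p)^{1/2}\ge1$. It differs from $F$ with probability at most $e^{-(p_0+n)/2}$. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of operators on $\mathbb S_n$. For large $p$, we have $\|EG\|_F\le1$ and $\|E(G\otimes G)-I\|_{HS}\le1$. Replacing $F$ by $G$ changes the expectation in (A.5) by at most one.

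We use the Gaussian moment inequality $\|g-Eg\|_{L^q}\le c\sqrt q\,\big\|\,\|\nabla g\|_F\big\|_{L^q}$, $q\ge2$ (Pisier, 1986). Put $\Lambda=L^2q$. Every unit linear functional of $G$ has $L^q$ norm at most $c\sqrt\Lambda$. For an operator $0\preceq K\preceq I$, the gradient of $\langle G,KG\rangle$ has norm at most $2L\|KG\|_F$, and $\|KG\|_F$ is $L$-Lipschitz. Applying the inequality twice gives

$$\|\langle G,KG\rangle-\mathrm{tr}(K)\|_{L^q}\le c\big(\sqrt\Lambda\,\|K\|_{HS}+\Lambda\big).$$

Let $\mathcal A$ be an event for $X$ of probability at least $e^{-q}$. Let $u$ and $I+T$ be the mean and covariance of $G(X)$ given $\mathcal A$. Hölder's inequality gives

$$\|u\|_F^2\le c\Lambda,\qquad|\mathrm{tr}(KT)|\le c\big(\sqrt\Lambda\,\|K\|_{HS}+\Lambda\big). \tag{A.6}$$

Write $T=T_+-T_-$ for the positive and negative parts. Since $T\succeq-I$, we may take $K=T_-$. This yields $\|T_-\|_{HS}^2\le c\Lambda$.

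Define $u'$ and $T'$ in the same way for an event $\mathcal A'$ for $X'$ of probability at least $e^{-q}$. Let $P$ be the projection onto the range of $T_+$. Taking $K=PT_-'P$ in (A.6) gives $\mathrm{tr}(T_+T_-')\le c\Lambda$. By symmetry, $\mathrm{tr}(TT')\ge-c\Lambda$. Since also $\langle u,T'u\rangle\ge-\|u\|_F^2$ and $\langle u',Tu'\rangle\ge-\|u'\|_F^2$, expanding the product below gives

$$\langle u,u'\rangle^2\le\mathrm{tr}\{(T+u\otimes u)(T'+u'\otimes u')\}+cL^2q. \tag{A.7}$$

*Step 2: averaging over the messages.* Fix the seed. The messages partition the sample space into at most $2^{k+1}$ rectangles $\mathcal A\times\mathcal A'$. Under $B=0$, the matrices $X$ and $X'$ are independent given each rectangle. Apply (A.7) with $q=\max\{2,-\log P_0(\mathcal A\times\mathcal A')\}$. The entropy of the partition is at most $k+1$, so the average of $q$ is at most $k+3$.

The trace in (A.7) is the conditional expectation of

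$$\mathrm{tr}[\{G(X)\otimes G(X)-I\}\{G(X')\otimes G(X')-I\}].$$

Its average is therefore $\|E(G\otimes G)-I\|_{HS}^2\le1$. Hence $E_0\langle u,u'\rangle^2\le cL^2k$. The indicator $\varphi$ is constant on each rectangle, so (A.5) gives

$$|\mathrm{Lap}\,f(0)|\le cpL\sqrt k. \tag{A.8}$$

Averaging over the seed preserves this bound.

*Step 3: moving away from zero.* Let $\|B\|\le1/2$. From the shared seed, the sites can generate a sample with cross-covariance $2B$. If they add it to an independent sample with cross-covariance $2B'$ and divide by $\sqrt2$, they obtain a sample with cross-covariance $B+B'$. Applying (A.8) to the resulting protocol shows that $|\mathrm{Lap}\,f(B)|\le cpL\sqrt k$ for all such $B$.

Let $B_t$ be standard Brownian motion in $\mathbb R^{p_0\times p_0}$ started at zero. Let $\tau$ be the first time at which $2\|B_t\|_F^2=\Delta_L$ or $\|B_t\|=1/2$. Optional stopping gives $E(\tau)\le\Delta_L/(2p_0^2)$. By Dynkin's formula,

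$$Ef(B_\tau)\le f(0)+c(\Delta_L/p)L\sqrt k .$$

Take $t=\Delta_L^{1/2}p_0^{-3/2}$. Markov's and Doob's inequalities, together with $E\|B_t\|\le2\sqrt{tp_0}$, give

$$P(\|B_\tau\|=1/2)\le E(\tau)/t+4\sqrt{tp_0}\le c(\Delta_L/p)^{1/4}.$$

On the complementary event, $2\|B_\tau\|_F^2=\Delta_L$. Since $0\le f\le1$, the result follows. ∎

**Proof of Theorem 4.2.** Take $\mu=0$ and $\Sigma=\Sigma_B$ with $\|B\|\le1/2$. By Lemma 2.1, the procedure may be assumed to use $n_*=\min(n,2Q)$ observations and $2Q$ probes. For large $p$ we have $Q\le p^2$. Hence $\|V\|^2\le p^3$ with probability tending to one, uniformly in $B$.

The inner product (2.1) is the sum of two partial sums, one at each site. Each site divides its partial sum by $\|a\|\,\|a'\|$, truncates it to $[-p^3,p^3]$, rounds it to a multiple of $p^{-D-3}$, and sends it. The Gaussian error is then added from the shared seed.

On the event $\|V\|^2\le p^3$, rounding changes the conditional law of each answer by at most $p^{-3}$ in total variation. The procedure is thus simulated, up to an error $o(1)$, by a protocol with $k=O(Q\log p)$ bits. The assumption implies

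$$(\Delta_L/p)^2\,k\,(1+n_*/p)\to0 .$$

The matrix $\Sigma_B$ given by Lemma 4.2 belongs to $H_1$, and its rejection probability is at most Size $+\,o(1)$. ∎
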